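# Optimal Speedup on Heterogeneous Streaming Data for Every Worker Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The streaming incremental aggregated gradient method reaches squared error $O(T/(nt))$ after $t$ iterations when each of $n$ workers reports at least once every $T$ iterations. The factor $T$ is usually explained by a shortage of samples. We ask whether it survives when samples are plentiful but different workers supply them at different times. For smooth strongly convex objectives on $\mathbb R^d$, every schedule with bounded staleness and all large $t$, we determine the minimax error up to constants that depend only on $d$ and the condition number. It is of order $1/(nS_t)$, where the effective sample size $S_t$ is computed from the schedule by an explicit recursion. One method attains this rate without knowing the schedule in advance. In particular, when every worker is active half of the time, the worst-case price of staleness has order exactly $T^{d/(d+2)}$. For two crews of workers that hand over $K$ times, it has order $T^{(d/(d+2))^K}$.

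## I. INTRODUCTION

The workers of a distributed learning system often change speed. Phones train at night, and clusters lend their machines when demand is low. If the workers hold different data, a fast worker cannot stand in for a slow one. The accuracy of the system may then depend on when the samples arrive as well as on how many there are.

We study this effect for the problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w):=\mathbb E_{\xi\sim\mathcal D_i}[f_i(w;\xi)],\tag{1}$$

where $F$ is strongly convex and only worker $i$ can sample from $\mathcal D_i$.

Wang, Jin, Wai and Gu [1] analyze a streaming version, called sIAG, of the incremental aggregated gradient method [2]. Its parameter server (PS) stores the latest stochastic gradient of each worker and steps along their average. They bound its squared error by $O(T\sigma^2/(nt))$, where $\sigma^2$ is the gradient variance. They account for the factor $T$ by noting that about $n/T$ samples are drawn per iteration. However, bounded staleness also allows schedules in which every worker is active half of the time, and for these the count explains nothing. This suggests the following questions.

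*Does staleness prevent linear speedup even when no worker is short of samples? What is the best speedup that a given schedule permits?*

**Our Contributions.**

- We determine the minimax error of every schedule with bounded staleness, up to constants independent of $n$, $T$, $t$ and the schedule (Theorem 1). The lower bound covers all randomized methods, even those that know the schedule. The upper bound is attained online.
- If every worker is active half of the time, the worst-case loss relative to linear speedup is $\Theta(T^{d/(d+2)})$. For two alternating crews with $K$ handovers, it is $\Theta(T^{(d/(d+2))^K})$ (Theorem 2). These two results hold even if every sampled loss is smooth and strongly convex.

**Related Works.** Gu et al. [3] bound the error of an sIAG-type method in terms of the mean staleness. Their matching lower bound counts samples. The Malenia method [4] is governed by harmonic means of sample counts. Tyurin [5] proves that it is optimal for nonconvex problems under arbitrary time-varying speeds, among zero-respecting methods in unrestricted dimension. For strongly convex problems and constant speeds, [6] gives a lower bound that is tight up to logarithms. Eichner et al. [7] show that, in high dimension, the number of cycles limits learning from block-cyclic data. None of these works gives the error of a general schedule in a given dimension.

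The closest work in technique is that of Duchi, Ruan and Yun [8], who optimize one function with a limited number of rounds of nonadaptive queries. Exponents of the form $(d/(d+2))^K$, successive refinement of grids, and nested hard instances all appear there, and we borrow these ideas. Our PS has no round limit and may adapt after every iteration. We show that heterogeneity alone produces the same exponents, and that they are a special case of a formula valid for all schedules. We also use the median trick of [9].

## II. TABULATED AGGREGATED GRADIENT METHOD

A *schedule* is a deterministic sequence of active sets $\mathcal A_s\subseteq[n]$, $s\ge0$. At iteration $s$, the PS sends a point $w_i^s$ to each $i\in\mathcal A_s$. It receives $\nabla f_i(w_i^s;\xi_i^s)$ for a fresh sample $\xi_i^s\sim\mathcal D_i$. The points may depend on all earlier replies and on a random seed. After $t$ iterations, the PS outputs an estimate $\hat w$ of the minimizer $w^\star$. The sIAG method is of this form.

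**Effective Sample Size.** Put $p=1+d/2$ and $q=d/(d+2)=1-1/p$. Starting from $W_i(0)=1$, define

$$S_s^{\,p}=\Big(\frac1n\sum_{i=1}^n\frac1{W_i(s)}\Big)^{-1},\qquad W_i(s+1)=W_i(s)+\mathbf 1\{i\in\mathcal A_s\}\,S_s^{d/2}.\tag{2}$$

The *restart at $(s_0,a)$*, where $a\ge1$, is the solution $(W',S')$ of (2) for $s\ge s_0$ with $W'_i(s_0)=a^p$. All these sequences are nondecreasing.

To motivate (2), suppose that at iteration $s$ the PS knows $w^\star$ to within a distance proportional to $S_s^{-1/2}$. A query made then lands within the final accuracy of $w^\star$ with probability about $(S_s/S_t)^{d/2}$. Worker $i$ therefore supplies about $W_i(t)/S_t^{d/2}$ useful samples, and (2) says that $S_t$ is the harmonic mean of these numbers.

**The Method.** We replace each buffered gradient of sIAG by a table of gradients on a grid. A fast worker can then prepare answers at points that the PS may need later. The method uses $t$ and the constants $T,\mu,L,\sigma,R$ of Section III. Set

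$$b=8(d+1),\quad B=2b-1,\quad \gamma=\tfrac1{4(d+1)},$$
$$s_0=\lceil t^{1-\gamma}\rceil,\quad h_k=2^{-k}t^{\gamma-1/2},\quad J=\lceil2\gamma\log_2t\rceil .$$

**Algorithm 1.**

1. *Pilot.* Cut the first $s_0$ iterations into windows of length $T$. Within a window, send one point to all workers and average their first replies. With these averages, run $B$ independent copies of SGD, each on $\lfloor s_0/(BT)\rfloor$ windows, with step sizes $1/(\mu j)$ and projection onto $\{\|w\|\le R\}$. Let $w^0$ be the coordinatewise median of the results.
2. *Grid.* Let $Q_0$ be the closed cube with center $w^0$ and side $h_0$. A *cube* is a dyadic subcube of $Q_0$ of side $h_j$, $0\le j\le J$. Let $\mathcal G$ be the set of centers of the smallest cubes.
3. *Stages.* Track the restart $S'$ at $(s_0,1)$. Stage $0$ begins at $s_0$. Stage $k\ge1$ begins at the first iteration $s_k\ge s_0$ with $\sigma^2/(\mu^2nS'_{s_k})\le h_k^2$. Stages may be empty.
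4. *Sweeps.* In stage $k$, each worker performs sweeps at its own pace. A sweep queries every $x\in\mathcal G$ exactly $B\nu_k(x)$ times, where
$$\nu_k(x)=\Big\lceil\Big(\frac{2h_0}{h_k+\|x-w^k\|_\infty}\Big)^{d+1}\Big\rceil .$$
It yields $B$ sample means at each $x$, each from $\nu_k(x)$ replies. Pad every sweep to $D_k=8B\,10^d\,2^{Jd+k}$ queries. Discard sweeps that are unfinished when the stage ends.
5. *Aggregation.* When stage $k\ge1$ begins, give weight $2^{j(d+1)}$ to every finished sweep from stage $j<k$. For each $\ell\in[B]$ and each worker, form the weighted average of its $\ell$th sample means. Average these tables equally over the workers. Let $\hat g^\ell(Q)$ be the mean of the resulting table over $Q\cap\mathcal G$.
6. *Search.* The root $Q_0$ survives. Any other cube $Q$, of side $h$, survives if its parent survives and $\|\hat g^\ell(Q)\|\le2L\sqrt d\,h$ for at least $b$ values of $\ell$. Let $w^k$ be the center of a smallest surviving cube.
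7. *Output* the last $w^k$ with $s_k\le t$.

## III. CONVERGENCE ANALYSIS AND LOWER BOUNDS

Fix $L>\mu>0$ and $\sigma,R>0$, and write $\kappa=L/\mu$. Unmarked norms are Euclidean.

**Assumption 1.** *$F$ is $\mu$-strongly convex, $\nabla F$ is $L$-Lipschitz, and $\|w^\star\|\le R$.*

**Assumption 2.** *For all $i$ and $w$, $\nabla f_i(w;\xi)$ has mean $\nabla F_i(w)$ and variance at most $\sigma^2(1+\|w-w^\star\|^2)$.*

**Assumption 3.** *Every worker is active at least once in any $T$ consecutive iterations.*

Assumption 3 is in force throughout. Let $\mathcal P$ be the class of problems satisfying Assumptions 1 and 2. Let $\mathcal P_0\subset\mathcal P$ be the subclass in which every $f_i(\cdot;\xi)$ is $\mu$-strongly convex and $L$-smooth and the variance is at most $\sigma^2$. The problems of [1] with $\|w^\star\|\le R$ lie between these classes. For a given schedule, define

$$\mathcal E_t(\mathcal P)=\inf_{\text{methods}}\ \sup_{\mathcal P}\ \mathbb E\|\hat w-w^\star\|^2,$$

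and define $\mathcal E_t(\mathcal P_0)$ likewise. The infimum includes methods that know the schedule.

The letters $c,C$ denote positive constants that depend only on $d$ and $\kappa$ and may change from line to line. "Large $t$" means $t\ge t_0(n,T,d,\mu,L,\sigma,R)$, uniformly over schedules and problems.

Our first lemma shows that recursion (2) forgets its starting point.

**Lemma 1.** *Let $(W',S')$ be the restart at $(s_0,a)$. Then $W'_i(s)^{1/p}$ and $S'_s$ lie in the interval*

$$\Big[\frac{s-s_0}{(d+2)T},\ a+s-s_0\Big].$$

*Moreover, there is $A=A(d,T)\ge2$ with $\log A\le C\log^2(2T)$ such that $S_t/4\le S'_t\le4S_t$ whenever $t\ge A(s_0+a)$.*

Hence the iterations spent on the pilot cost only a constant factor. The next lemma bounds the error of the method.

**Lemma 2.** *For large $t$ and every problem in $\mathcal P$, Algorithm 1 is well defined and satisfies $\mathbb E\|\hat w-w^\star\|^2\le C\sigma^2/(\mu^2nS_t)$.*

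A union bound over the stages would lose a factor that grows with their number. We show instead that a poor center $w^j$ has a sublinear effect on later errors, so mistakes do not accumulate. The converse faces the opposite difficulty: a lucky guess must not give a method a lasting lead.

**Lemma 3.** *For large $t$, $\mathcal E_t(\mathcal P)\ge c\,\sigma^2/(\mu^2nS_t)$.*

Its proof hides $F$ behind random local terms that sum to zero. These terms have large curvature, so $\mathcal P_0$ needs another construction. There we assign each scale of the problem in advance to workers that are too slow to find it.

**Lemma 4.** *There are $c_0>0$ and $M\ge3$, depending only on $\kappa$, with the following property. Let $I_0,\dots,I_K$ be consecutive, possibly empty, intervals that partition $\{0,\dots,t-1\}$. Let $R/(K+1)\ge r_0\ge\dots\ge r_K>0$. Let $\alpha_{ij}\in[0,m]$ satisfy $\frac1n\sum_i\alpha_{ij}=1$ for each $j$, and put $\Gamma=Mm(K+1)$. Suppose that for $j=0,\dots,K$,*

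$$r_j^2\sum_{k\le j}\sum_{s\in I_k}\sum_{i\in\mathcal A_s}\alpha_{ij}^2\min\Big\{1,\frac{\Gamma r_j}{r_k}\Big\}^d\le\frac{c_0\sigma^2}{d(K+1)^2\mu^2}.\tag{3}$$

*Then $\mathcal E_t(\mathcal P_0)\ge r_K^2/32$.*

The four lemmas are proved in Appendices A–D. They lead to the main result, proved in Appendix E.

**Theorem 1.** *For every schedule and large $t$,*

$$c\,\frac{\sigma^2}{\mu^2nS_t}\le\mathcal E_t(\mathcal P)\le C\,\frac{\sigma^2}{\mu^2nS_t}.\tag{4}$$

*Suppose further that the workers form crews of size at least $n/m$, where $m\le n$, and that the members of a crew are active at the same iterations. Then*

$$\mathcal E_t(\mathcal P_0)\ge\frac{c}{m^d\log^{2d+4}(2T)}\cdot\frac{\sigma^2}{\mu^2nS_t}.\tag{5}$$

We make three remarks.

(A) Relative to the sequential rate $\sigma^2/(\mu^2t)$, the best speedup that a schedule permits has order $nS_t/t$.

(B) The choice $m=n$ is always allowed. For fixed $n$, the formula therefore holds in the class of [1] for every schedule, up to powers of $\log T$. We do not know whether the extra factor in (5) is needed.

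(C) Algorithm 1 shows that the rate is attainable, but it is not meant for practical use. Our constants grow at least exponentially in $d$, and $t_0$ is large. Also, our hard instances have third derivatives that grow with $t$, so we claim nothing about smoother classes.

## IV. ALTERNATING SHIFTS

We now evaluate the error on a day-and-night schedule. Let $n$ be even, and split the workers into two equal crews. Split the horizon into shifts $0,\dots,K$ of length $H$, a multiple of $2T$, so that $t=(K+1)H$. The crews are on duty in alternate shifts. The crew on duty is active at every iteration, and the other crew is active only at multiples of $T$.

**Theorem 2.** *Consider this schedule, with $t$ large depending also on $K$. Let $\Gamma=2M(K+1)$. For both $\mathcal P$ and $\mathcal P_0$,*

$$\frac{c_0\,T^{q^K}}{128\,d\,(K+1)^2\,\Gamma^{\min\{d,2K\}}}\ \le\ \frac{\mu^2nt}{\sigma^2}\,\mathcal E_t\ \le\ C(K+1)\,T^{q^K}.\tag{6}$$

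*Moreover, for large $t$, every schedule in which each worker is active in at least half of the first $t$ iterations satisfies $\mathcal E_t(\mathcal P)\le C\,T^q\sigma^2/(\mu^2nt)$.*

The proof is in Appendix F. Call the middle quantity in (6) the *price* of the schedule. It measures the loss relative to linear speedup.

(A) *Fixed dimension.* For $K=1$, each worker is active at least half of the time. The worst-case price of such schedules is therefore $\Theta(T^{d/(d+2)})$. This is $T^{1/3}$ on the line and $T^{1/2}$ in the plane. On the shift schedule, the upper bounds of [1], [3] give price $O(T)$, and counting samples gives only $\Omega(1)$.

(B) *High dimension.* Let $T\ge2$, $K=1$ and $d=\lceil\log_2T\rceil$. Then $T^q\ge T/4$, so the price is $\Omega(T/\log T)$ with a constant depending only on $\kappa$. Adding noiseless quadratic coordinates extends this to all larger $d$. The factor $T$ in [1] is thus necessary up to a logarithm, even though at least $nt/2$ samples are drawn.

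(C) *Order matters.* At a common horizon, all odd $K$ give the same sample counts, the same maximum staleness and the same mean staleness. Yet their prices are different powers of $T$. No formula in these three statistics can give the minimax error.

(D) *Few handovers suffice.* If $K=\lceil p\ln\log_2T\rceil$, then $T^{q^K}\le2$. In fixed dimension the price is then $O(\log\log T)$.

## V. CONCLUSION

We determined the best accuracy that a worker schedule permits for strongly convex optimization on heterogeneous streaming data. A sample counts in proportion to its chance of having been taken near the solution, and recursion (2) records these discounted counts. Staleness therefore has a cost beyond the samples it removes, and the dimension sets the size of that cost. It remains open to find the dependence on the condition number and to attain the rate with a buffer as small as that of sIAG.

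## APPENDIX

### A. Proof of Lemma 1

Since $S'$ is nondecreasing and at least $a$, we have $W'_i(s)\le(a+s-s_0)(S'_s)^{p-1}$. Taking harmonic means gives $S'_s\le a+s-s_0$. The upper bound on $W'_i(s)$ follows.

For the lower bound, let $x=\min_iW'_i(s)\ge1$. After $T$ more iterations, the minimum is at least $x+x^q$. Also,

$$(x+x^q)^{1/p}-x^{1/p}\ge\tfrac1p\,x^q(2x)^{-q}\ge\tfrac1{d+2}.$$

Hence $W'_i(s)^{1/p}\ge1+\lfloor(s-s_0)/T\rfloor/(d+2)$, which proves the first claim.

Now let $U=4(d+2)T$ and $s_1=\lceil2(s_0+a)\rceil$. For $s\ge s_1$, both $W_i(s)^{1/p}$ and $W_i'(s)^{1/p}$ lie in $[2s/U,2s]$. Define

$$\beta(s)=\sup_{v\ge s}\max_i\max\Big\{\frac{W_i(v)}{W'_i(v)},\frac{W'_i(v)}{W_i(v)}\Big\}^{1/p}.$$

Then $\beta(s_1)\le U$. If $s\ge s_1$ and $v\ge2Us$, then $W_i(v)\ge2W_i(s)$. So (2) gives

$$W'_i(v)\ge\beta(s)^{-d/2}\big(W_i(v)-W_i(s)\big)\ge\tfrac12\beta(s)^{-d/2}W_i(v).$$

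The same holds with $W$ and $W'$ exchanged. Therefore $\beta(2Us)/2\le(\beta(s)/2)^q$. After $j=\lceil p\ln\log_2U\rceil$ applications we have $\beta\le2U^{q^j}\le4$. Take $A=3(2U)^j$. ∎

### B. Proof of Lemma 2

*i) The pilot.* Projected SGD with step sizes $1/(\mu j)$, on a $\mu$-strongly convex function with unbiased gradients of second moment at most $G^2$, has mean squared error at most $4G^2/(\mu^2j)$ at step $j$ [10, Lemma 1]. Here we may take $G^2=4L^2R^2+\sigma^2(1+4R^2)$.

By Markov's inequality, each copy misses $w^\star$ by more than $h_0/2$ with probability $O(t^{-\gamma})$. The hidden constant depends only on the parameters of $t_0$. If $w^\star\notin Q_0$, then at least $b$ copies miss, which has probability $O(t^{-\gamma b})=O(t^{-2})$. The output error is always at most $\sqrt d(2R+h_0)$, and $S_t\le t+1$. This event is therefore negligible for large $t$.

From now on we condition on a pilot with $w^\star\in Q_0$. For large $t$, every reply on $\mathcal G$ then has variance at most $2\sigma^2$.

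Let $k^\star$ be the last $k$ with $s_k\le t$. Lemma 1 gives, for large $t$,

$$1\le k^\star<J,\qquad h_{k^\star}^2\le\frac{4\sigma^2}{\mu^2nS'_t}\le\frac{16\sigma^2}{\mu^2nS_t}.\tag{7}$$

*ii) The weights.* We first check that a sweep fits in $D_k$ queries. The number rounded up in $\nu_k(x)$ is at least one, so rounding at most doubles it. For $j\ge0$, at most $(5\cdot2^{j+J-k})^d$ grid points have $h_k+\|x-w^k\|_\infty\in[2^jh_k,2^{j+1}h_k)$. Hence

$$\sum_x\nu_k(x)\le\sum_{j\ge0}(5\cdot2^{j+J-k})^d\cdot2\cdot2^{(k+1-j)(d+1)}=D_k/B.$$

Fix $1\le k\le k^\star$. Suppose worker $i$ is active $N_{ij}$ times in stage $j$. It finishes $n_{ij}=\lfloor N_{ij}/D_j\rfloor$ sweeps there, and its total weight is $Z_i=\sum_{j<k}n_{ij}2^{j(d+1)}$. These numbers are deterministic.

Put $\Sigma=\sigma^2/(\mu^2nh_0^2)$. Throughout stage $j$ we have $S'_s<4^{j+1}\Sigma$. Thus $W'_i(s_k)\le1+(4\Sigma)^{d/2}\sum_{j<k}N_{ij}2^{jd}$, and so

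$$Z_i\ge c\,2^{-Jd}\Sigma^{-d/2}\big(W'_i(s_k)-1\big)-2^{k(d+1)}.$$

On the other hand, $W'_i(s_k)\ge(S'_{s_k})^p/n\ge(4^k\Sigma)^p/n$, and $2^{-Jd}\Sigma$ grows like $t^{1-2\gamma(d+1)}=t^{1/2}$. For large $t$, both subtracted terms can therefore be absorbed, uniformly in $k$. This gives $Z_i\ge c\,2^{-Jd}\Sigma^{-d/2}W'_i(s_k)>0$. Consequently,

$$\frac{\sigma^2}{n^2}\sum_i\frac1{Z_i}\le\frac{C\,2^{Jd}\Sigma^{d/2}\sigma^2}{n(4^k\Sigma)^p}=C\mu^2h_k^2\Big(\frac{h_k}{h_J}\Big)^d.\tag{8}$$

*iii) One cube.* Define

$$\Lambda_j=\frac{\|w^j-w^\star\|}{h_j},\qquad\pi_j=\frac{\sum_in_{ij}2^{j(d+1)}Z_i^{-2}}{\sum_iZ_i^{-1}},\qquad Y=\sum_{j<k}\pi_j\Lambda_j^{d+1}.$$

The numbers $\pi_j$, $j<k$, are deterministic and sum to one.

Let $g(Q)$ be the mean of $\nabla F$ over $Q\cap\mathcal G$. Call a cube of side $h$ *near* if all its points are within $8\kappa\sqrt d\,h$ of $w^\star$. There are at most $C$ near cubes of each size. Call the cube *bad* if $\|\hat g^\ell(Q)-g(Q)\|>\mu h$ for at least $b$ values of $\ell$.

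Fix a near cube $Q$ of side $h=yh_k$, where $y\in\{1,2,4,\dots,2^k\}$. Every sweep visits every grid point, so

$$\hat g^\ell(Q)-g(Q)=\sum_{j<k}\Delta_j^\ell,$$

where $\Delta_j^\ell$ collects the noise from stage $j$. Given the history before stage $j$, all queries of that stage are fixed. Hence $\Delta_j^1,\dots,\Delta_j^B$ are conditionally independent and centered.

A sample mean from stage $j$ at a point $x\in Q$ has conditional variance at most

$$2\sigma^2/\nu_j(x)\le C\sigma^22^{-j(d+1)}(y+\Lambda_j)^{d+1}.$$

The cube contains $(h/h_J)^d$ grid points. By (8), the conditional second moment of $\Delta^\ell_j$ is at most

$$v_j:=C\pi_j(\mu h)^2y^{-d-2}\big(y^{d+1}+\Lambda_j^{d+1}\big).$$

On the event $Y\le y^{d+3/2}$, we have $\sum_jv_j\le v:=2C(\mu h)^2y^{-1/2}$.

Stop before the first stage that would make the running sum of the $v_j$ exceed $v$. This is a stopping rule, because $v_j$ is determined before stage $j$. The stopped processes

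$$X_j^\ell=\Big\|\sum_{j'<j}\Delta_{j'}^\ell\Big\|^2+v-\sum_{j'<j}v_{j'}$$

are nonnegative supermartingales that start at $v$. By conditional independence, the product of any $b$ of them is also a supermartingale. Markov's inequality yields

$$\mathbb P\big(Q\text{ is bad},\ Y\le y^{d+3/2}\big)\le\binom Bb\Big(\frac v{\mu^2h^2}\Big)^b\le Cy^{-4(d+1)}.\tag{9}$$

*iv) The search.* Consider a cube $Q$ of side $h$ that is not bad.

- If $w^\star\in Q$, then $\|g(Q)\|\le L\sqrt d\,h$, so $Q$ passes the test in Step 6.
- If $Q$ passes the test, then $\|g(Q)\|\le3L\sqrt d\,h$. Hence $\|\nabla F\|\le4L\sqrt d\,h$ on $Q$, and by strong convexity $Q$ lies within $4\kappa\sqrt d\,h$ of $w^\star$. Its children are then near.

Suppose that no near cube of side at least $yh_k$ is bad. By induction from the root, some cube of side $yh_k$ survives, and every such survivor lies within $4\kappa\sqrt d\,yh_k$ of $w^\star$. The point $w^k$ belongs to one of them, so $\Lambda_k\le4\kappa\sqrt d\,y$.

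*v) Moments.* Sum (9) over the near cubes of side at least $yh_k$, and apply Markov's inequality to $Y$. We obtain

$$\mathbb P(\Lambda_k>4\kappa\sqrt d\,y)\le C(1+\mathbb EY)\,y^{-(d+3/2)}.$$

Since $\Lambda_k\le\sqrt d\,2^k$, this extends to all real $y>0$ after enlarging $C$. Integrating the tail gives

$$\mathbb E\Lambda_k^{d+1}\le C\Big(1+\max_{j<k}\mathbb E\Lambda_j^{d+1}\Big)^{\frac{2d+2}{2d+3}}.$$

The exponent is less than one, and $\Lambda_0\le\sqrt d$. By induction, $\mathbb E\Lambda_k^{d+1}$ is bounded by a constant depending only on $d$ and $\kappa$. Since $d+1\ge2$, the lemma follows from (7). ∎

### C. Proof of Lemma 3

*i) Common tools.* Let $\lambda=(L+\mu)/2$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\psi[z,r,u](w)=-\lambda\,\chi(\|w-z\|/r)\,\langle u,w-z\rangle .$$

Its gradient equals $-\lambda u$ when $\|w-z\|\le r$, and vanishes when $\|w-z\|\ge2r$. For an absolute constant $C_0$,

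$$\|\nabla\psi\|\le C_0\lambda\|u\|,\qquad\|\nabla^2\psi\|_{\rm op}\le C_0\lambda\|u\|/r.\tag{10}$$

Choose $M\ge3$ with $2C_0\lambda/M\le(L-\mu)/2$.

All our hard instances have $f_i(w;\xi)=F_i(w)+\langle\xi,w\rangle$ with $\xi\sim\mathcal N(0,\sigma^2I/d)$. Consider two laws of the interaction that differ only in the means of the replies. By the chain rule, their Kullback–Leibler divergence is

$$\frac d{2\sigma^2}\sum_{\text{queries}}\mathbb E\|\text{difference of the means}\|^2,\tag{11}$$

with the expectation taken under the first law. We also use $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\mathrm{KL}$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [11, Section 2.4].

*ii) The instances.* Let $r_k=2^{-k}R/\sqrt d$. Draw independent vectors $u_k$ uniformly from $\{\pm r_k/2\}^d$. Put $z_k=\sum_{j<k}u_j$ and $\theta=\sum_{j\ge0}u_j$. Given $u_0,\dots,u_{k-1}$, the point $\theta$ is uniform on $z_k+[-r_k,r_k]^d$. Set

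$$\psi_k=\psi[z_k,M\sqrt d\,r_k,u_k],\qquad F^{(j)}=\tfrac\lambda2\|\cdot\|^2+\sum_{k<j}\psi_k .$$

The Hessian of $\psi_k$ vanishes at $w$ unless $\|w-\theta\|/(\sqrt d\,r_k)\in[M-1,2M+1]$. At any $w$, this holds for at most two values of $k$. By (10), $F^{(j)}$ is $\mu$-strongly convex and $L$-smooth. Its gradient vanishes at $z_j$, and $\|z_j\|\le R$.

Let $(W',S')$ be the restart at $(0,a)$ with $a=\max\{1,d\sigma^2/(\mu^2nR^2)\}$. For a small constant $\varepsilon\in(0,1]$, put

$$\rho_s=\frac{\varepsilon\sigma}{\mu\sqrt{nS'_s}}\le r_0 .$$

In this proof, $J$ denotes an integer with $r_J\le\rho_t/32$.

Let $\mathcal V$ be the finite-dimensional space spanned by all possible functions $\psi_k$ with $k<J$, equipped with any inner product. Independently of $\theta$, draw $G=(G_1,\dots,G_n)$ from the centered Gaussian law with covariance $VI$ on $\{G\in\mathcal V^n:\sum_iG_i=0\}$. The number $V$ will be large.

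Fix a method. For $j\le J$, let $\mathbb P_j$ be the law of the experiment with $F_i=F^{(j)}+G_i$. All these problems belong to $\mathcal P$. We prove the following by induction on $s\le t$: for all $j\le J$, all $\delta>0$, and every point $X$ computed from the seed and the replies before iteration $s$,

$$\mathbb P_j(\|X-\theta\|_\infty\le\delta)\le4(2\delta/\rho_s)^d.\tag{12}$$

*iii) Information about one scale.* Assume (12) at all iterations before $s$, and fix $k<J$. Let $\mathcal Y$ consist of $u_0,\dots,u_k$, the seed, and the replies before iteration $s$. Let $\mathrm{KL}_k$ be the divergence of its law under $\mathbb P_k$ from its law under $\mathbb P_{k+1}$.

Put $\alpha_i=(S'_s)^p/W'_i(s)$. These numbers have mean one, and $\sum_i\alpha_i^2W'_i(s)=n(S'_s)^p$. Under $\mathbb P_{k+1}$ we can write

$$F_i=F^{(k)}+\alpha_i\psi_k+G'_i,\qquad G'_i=G_i+(1-\alpha_i)\psi_k .$$

Given $u_0,\dots,u_k$, the vector $G'$ is a shift of $G$ within the zero-sum subspace. The shift is bounded independently of $V$. We can therefore choose one $V$ for which the divergence between $G$ and $G'$ is at most $\varepsilon^2(r_k/\rho_s)^{d+2}$, for all $k<J$ and $s\le t$.

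Compare $(\mathcal Y,G)$ under $\mathbb P_k$ with $(\mathcal Y,G')$ under $\mathbb P_{k+1}$. Data processing, the chain rule and (11) give

$$\mathrm{KL}_k\le\varepsilon^2\Big(\frac{r_k}{\rho_s}\Big)^{d+2}+\frac d{2\sigma^2}\sum_{v<s}\sum_{i\in\mathcal A_v}\alpha_i^2\,\mathbb E_k\|\nabla\psi_k(w_i^v)\|^2 .$$

The support of $\psi_k$ lies within $Cr_k$ of $\theta$. By (10) and the induction hypothesis, each expectation is at most

$$C\mu^2r_k^2(r_k/\rho_v)^d=C\mu^2r_k^2(r_k/\rho_s)^d(S'_v/S'_s)^{d/2}.$$

By (2), $\sum_{v<s}\sum_{i\in\mathcal A_v}\alpha_i^2(S'_v)^{d/2}\le n(S'_s)^p$. Hence, with $C$ independent of $\varepsilon$,

$$\mathrm{KL}_k\le C\varepsilon^2(r_k/\rho_s)^{d+2}.\tag{13}$$

*iv) Closing the induction.* Let $E$ be the event in (12). Under both $\mathbb P_k$ and $\mathbb P_{k+1}$, the conditional law of $\theta$ given $\mathcal Y$ is uniform on $z_{k+1}+[-r_{k+1},r_{k+1}]^d$. So $E$ has the same conditional probability $\phi(\mathcal Y)\le(2\delta/r_k)^d$ under both laws. The triangle inequality in $L^2$, applied to $\sqrt{\phi\,d\mathbb P_k}$ and $\sqrt{\phi\,d\mathbb P_{k+1}}$, and then (13) give

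$$\sqrt{\mathbb P_{k+1}(E)}-\sqrt{\mathbb P_k(E)}\le\Big(\frac{2\delta}{r_k}\Big)^{d/2}\sqrt{\mathrm{KL}_k}\le C\varepsilon\Big(\frac{2\delta}{\rho_s}\Big)^{d/2}\frac{r_k}{\rho_s}.$$

Let $k_0$ be the first index with $r_{k_0}\le\rho_s$. Since $\rho_s\le r_0$, we have $r_{k_0}>\rho_s/2$.

For $j\le k_0$, the replies under $\mathbb P_j$ do not involve $u_j,u_{j+1},\dots$. Thus $\mathbb P_j(E)\le(\delta/r_j)^d\le(2\delta/\rho_s)^d$.

For $j>k_0$, summing the last display over $k_0\le k<j$ gives $\sqrt{\mathbb P_j(E)}\le(1+2C\varepsilon)(2\delta/\rho_s)^{d/2}$. This proves (12) if $\varepsilon\le1/(2C)$. The argument also covers $s=0$, where no hypothesis is needed.

Finally, apply (12) with $s=t$, $j=J$, $X=\hat w$ and $\delta=\rho_t/16$. Since $\|\theta-z_J\|_\infty\le\rho_t/32$, we have $\|\hat w-z_J\|\ge\rho_t/32$ with probability at least $1/2$. So $\mathcal E_t(\mathcal P)\ge\rho_t^2/2048$. By Lemma 1, $S'_t\le4S_t$ for large $t$. ∎

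### D. Proof of Lemma 4

Take $\lambda,C_0,M$ from Appendix C, and set $c_0=\mu^2/(2C_0\lambda)^2$. Draw independent vectors $u_k$ uniformly from the balls of radius $r_k$ about the origin. Put $z_k=\sum_{j<k}u_j$, and define

$$\psi_k=\psi[z_k,\Gamma r_k/2,u_k],\qquad F_i=\tfrac\lambda2\|\cdot\|^2+\sum_{j=0}^K\alpha_{ij}\psi_j .$$

By (10), the Hessian of $F_i$ differs from $\lambda I$ by at most $2C_0\lambda/M$. Also, $\|z_{K+1}-z_k\|\le(K+1)r_k\le\Gamma r_k/2$. Hence $w^\star=z_{K+1}$, and the problem belongs to $\mathcal P_0$.

Let $\mathbb P$ be the law of this experiment. Let $\mathbb Q$ be the law obtained when the replies during $I_k$ omit all $\psi_j$ with $j\ge k$. Under $\mathbb Q$, a query during $I_k$ is a function of the seed, the noise and $u_0,\dots,u_{k-1}$.

Let $j>k$, and condition on the query and on all the $u$'s except $u_k$. Then $z_j$ is uniform on a ball of radius $r_k$. The query therefore lies in the support of $\psi_j$ with probability at most $\min\{1,\Gamma r_j/r_k\}^d$. This bound is trivially true for $j=k$ as well.

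A query to worker $i$ during $I_k$ has mean difference $\sum_{j\ge k}\alpha_{ij}\nabla\psi_j$. By (11), the Cauchy–Schwarz inequality, (10) and (3),

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac d{2\sigma^2}(K+1)^2C_0^2\lambda^2\cdot\frac{c_0\sigma^2}{d(K+1)^2\mu^2}=\frac18 .$$

So the total variation distance is at most $1/4$. Under $\mathbb Q$, the vector $u_K$ is independent of $(\hat w,z_K)$. The event $\|\hat w-z_{K+1}\|\le r_K/4$ thus has probability at most $1/4$ under $\mathbb Q$, and at most $1/2$ under $\mathbb P$. Hence $\mathcal E_t(\mathcal P_0)\ge r_K^2/32$. ∎

### E. Proof of Theorem 1

Lemmas 2 and 3 give (4). For (5), use the restart at $(0,a)$ with $a=t/A$. For large $t$ we have $a\ge m$, and $S'_t\le4S_t$ by Lemma 1. Define

$$I_k=\{s<t:\ 4^ka\le S'_s<4^{k+1}a\},$$

and let $K$ be the last index with $I_K\ne\emptyset$. Since $4^Ka\le S'_t\le(1+A)a$, we have $K+1\le C\log^2(2T)$.

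The members of a crew have equal values $W'_i$, so $W'_i(s)\ge(S'_s)^p/m$. One iteration adds at most $(S'_s)^p/a\le W'_i(s)$ to $W'_i(s)$. With $e_j=|I_0|+\dots+|I_j|$, it follows that $(S'_{e_j})^p\le2(4^{j+1}a)^p$. Choose

$$\alpha_{ij}=\frac{(S'_{e_j})^p}{W'_i(e_j)}\le m,\qquad r_k^2=\frac{\varepsilon\sigma^2}{\mu^2n\,4^ka}.$$

For $s\in I_k$ we have $(r_j/r_k)^d\le(S'_s/(4^ja))^{d/2}$. The left side of (3) is therefore at most

$$r_j^2\,\Gamma^d(4^ja)^{-d/2}\sum_i\alpha_{ij}^2W'_i(e_j)=r_j^2\,\Gamma^d(4^ja)^{-d/2}\,n(S'_{e_j})^p\le2\cdot4^p\,\varepsilon\,\Gamma^d\frac{\sigma^2}{\mu^2}.$$

Thus (3) holds with $\varepsilon=c\,m^{-d}(K+1)^{-d-2}$. Also $(K+1)r_0\le R$ for large $t$. Since $4^Ka\le4S_t$, Lemma 4 gives (5). ∎

### F. Proof of Theorem 2

As $\mathcal P_0\subset\mathcal P$, it suffices to prove the upper bounds for $\mathcal P$ and the lower bound for $\mathcal P_0$.

*i) Upper bounds.* Let $x_k=S_{kH+H/2}/(H/2)$. Lemma 1 gives $x_0\ge1/((d+2)T)$. Between the midpoints of two consecutive shifts, every worker is active at least $H/2$ times. So (2) gives $x_{k+1}\ge x_k^q$, and

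$$S_t\ge\tfrac H2\big((d+2)T\big)^{-q^K}.$$

Together with (4), this proves the upper bound in (6).

Now suppose that each worker is active in at least half of the first $t$ iterations. Then it is active at least $t/4-1$ times in $[t/4,t)$, where $S_s\ge ct/T$. Hence $S_t^p\ge c\,t\,(t/T)^{d/2}$, that is, $S_t\ge ct/T^q$. Apply (4) again.

*ii) Lower bound.* Apply Lemma 4 with $I_k$ equal to shift $k$ and with $m=2$. Set $\alpha_{ij}=2$ if worker $i$ is off duty in shift $j$, and $\alpha_{ij}=0$ otherwise. For $\beta\in\{1,\Gamma\}$, take

$$r_j^2=\frac{\varepsilon\sigma^2}{\mu^2nt}\,\beta^{-2j}\,T^{q^j},\qquad\varepsilon=\frac{c_0(\beta/\Gamma)^d}{4d(K+1)^2}.$$

Since $(1-q)d/2=q$, we have $(r_j/r_{j-1})^d=\beta^{-d}T^{-q^j}$ for $j\ge1$.

A worker that is off duty in shift $j$ answers at most $t/T$ queries in that shift, and at most $t$ queries before it. The left side of (3) is therefore at most

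$$2nt\,r_j^2\Big(\frac1T+\Big(\frac\Gamma\beta\Big)^dT^{-q^j}\Big)\le4\varepsilon\Big(\frac\Gamma\beta\Big)^d\frac{\sigma^2}{\mu^2}.$$

So (3) holds, and $(K+1)r_0\le R$ for large $t$. Lemma 4 gives $\mathcal E_t(\mathcal P_0)\ge r_K^2/32$. The choice $\beta=1$ produces the factor $\Gamma^{-d}$, and the choice $\beta=\Gamma$ produces $\Gamma^{-2K}$. The better of the two is the lower bound in (6). ∎
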